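# Estimation of causal dose-response functions under data fusion from overlap alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees that data fusion improves estimation of a causal dose-response function rely on learning an outcome regression or a density ratio. We ask what partially aligned sources are worth when neither can be learned. Doses are randomized, the populations overlap, and each covariate-specific curve lies in a class $\Theta$, but the dependence on covariates is arbitrary. We determine the minimax integrated squared error, up to constants, for every compact, convex, symmetric and uniformly bounded $\Theta$. With a continuous covariate and one dose per individual, the extra sources never improve the rate. With two doses per individual, they reveal a kernel whose Hilbert space contains the target curve. The risk from $n$ target observations then falls as low as $\min_J\{J/n+d_J/\sqrt n\}$, where the $d_J$ are the Kolmogorov widths of $\Theta$. For smooth curves of a scalar dose, this is a gain of exactly half a derivative. For curves of bounded variation there is no gain.

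## 1 Introduction

A causal dose-response function (CDRF) records the mean outcome that a population would have at each level of an exposure. Trials in the population of interest are often small, while larger experiments exist in other populations. Data fusion combines such sources when parts of their distributions agree with the target's (Li and Luedtke, 2023).

Lim and Luedtke (2025) constructed an orthogonal loss for the CDRF under data fusion. Their Theorem 4 gives conditions under which the fused estimator beats every estimator that uses only fully aligned observations. One condition is that the nuisance functions can be estimated, uniformly over the model, at roughly the fourth-root rate.

Related work also restricts the dependence on covariates. Kennedy et al. (2017) and Cheng and Chen (2026) bound a product of nuisance errors. Bonvini and Kennedy (2022) and Zeng et al. (2023) use Hölder smoothness to make higher-order corrections. Kim and Wang (2026) place the outcome regression in a reproducing kernel Hilbert space (RKHS). For mean curves without covariates, Cai, Kim and Pu (2024) found that transfer helps in their model only if the source–target difference is smoother than the curves themselves.

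We ask whether alignment and overlap are worth anything with no such restriction. Our first contribution is positive:

1. We show that overlap places the CDRF in an RKHS determined by the outcome-aligned sources. Two randomized doses per individual suffice to learn its kernel, and no nuisance function is estimated.

We then show that this is all that can be gained:

2. We give the minimax risk for every class $\Theta$ as above, with no logarithmic gap. It is determined by the Kolmogorov widths and local entropy of $\Theta$.
3. For the RKHS classes of Lim and Luedtke, we find how the risk depends on the number of doses per individual, up to a logarithmic factor.

Repeated dosing extends their sampling scheme, so we finally return to that scheme:

4. With one dose per individual and a discrete covariate, ties within the outcome-aligned sources produce the same gain. This holds even when they typically share no covariate value with the target samples.

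Several ingredients have precedents. Within-subject products are the standard route to a covariance in sparse functional data (Yao et al., 2005; Hall et al., 2006); see Yan and Yao (2026) for recent minimax theory. Meta-learning uses small tasks to recover a subspace that is assumed to have low dimension (Kong et al., 2020; Tripuraneni et al., 2021). We assume no low rank or eigengap. Entropy governs constrained subspace estimation in Cai, Li and Ma (2021). Hiding structure in a rough function of the covariates is the device of Robins and Ritov (1997). We know of no earlier characterization of the value of overlap alone.

## 2 Data Fusion Framework and Estimation Algorithms

### 2.1 Statistical Setting and Parameter of Interest

Let $X\in\mathcal X=[0,1]^r$ be the covariate, $A\in[0,1]^d$ the dose and $Y\in[-1,1]$ the outcome. Fix a probability measure $\mu$ on the doses. Write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\mathbb B$ for the norm, inner product and closed unit ball of $L^2(\mu)$. We observe three independent samples.

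- The *fully aligned* sample has $n$ copies of $(X,A,Y)$ with $X\sim Q_X$.
- The *covariate-aligned* sample has $n_X\ge0$ copies of $X\sim Q_X$.
- The *outcome-aligned* sample has $N$ individuals with $X\sim P_X$. Each contributes $L$ measurements $(A,Y)$, which are i.i.d. given $X$.

With $L=1$, this is the scheme of Lim and Luedtke with fixed source sizes. Put $m_x(a)=\mathbb E[Y\mid X=x,A=a]$. The CDRF is $\theta_0=\int m_x\,Q_X(dx)$.

**Condition 1 (Data Fusion Conditions).** For constants $c_1,c_\mu>1$:

(a) (Alignment) The law of $Y$ given $(X,A)$ is the same in the fully aligned and outcome-aligned samples.

(b) (Overlap) $c_1^{-1}\le dQ_X/dP_X\le c_1$.

(c) (Randomization) Given $X=x$, each dose has a known $\mu$-density $\pi(\cdot\mid x)$ with values in $[c_\mu^{-1},c_\mu]$.

**Condition 2 (Class of Curves).** The known set $\Theta\subset L^2(\mu)$ is compact, convex and symmetric about zero, and its members are bounded by $1/2$. For every $x$, $m_x\in\Theta$.

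Condition 2 says that the CDRF of every subpopulation lies in $\Theta$. The map $x\mapsto m_x$ need only be measurable. Define
$$\mathcal R_L=\inf_{\widehat\theta}\,\sup\,\mathbb E\|\widehat\theta-\theta_0\|^2,$$
where the supremum is over distributions satisfying Conditions 1 and 2. Let $\underline{\mathcal R}$ be the minimax risk using only the fully aligned sample. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $c_1$ and $c_\mu$.

Two measures of the size of $\Theta$ appear. The Kolmogorov widths are
$$d_J=\inf_{\dim V\le J}\ \sup_{f\in\Theta}\operatorname{dist}(f,V),\qquad J\ge0,$$
with $V$ a linear subspace. We assume throughout that $d_0\ge n^{-1/2}$.

Let $\mathcal U_\varepsilon$ be a largest subset of $\Theta\cap\varepsilon\mathbb B$ with pairwise distances exceeding $\varepsilon/2$. The local entropy is $H(\varepsilon)=\log|\mathcal U_\varepsilon|$. Rescaling shows that it is nonincreasing. Set
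$$\varepsilon_n=\sup\{\varepsilon:H(\varepsilon)\ge n\varepsilon^2\},\qquad \delta_N=\sup\{\delta:H(\delta)\ge N\delta^4\},\qquad \gamma_n=\min_{J\ge0}\Big\{\frac Jn+\frac{d_J}{\sqrt n}\Big\}.$$
Note that $\gamma_n\ge1/n$, that $\delta_0=\infty$, and that $\delta_{aN}\ge a^{-1/4}\delta_N$ for $a\ge1$.

### 2.2 Derivation of the Kernel

Let $\mathfrak K$ be the set of operators $\int f\otimes f\,\nu(df)$ with $\nu$ a probability measure on $\Theta$. For $K\in\mathfrak K$, let $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ be its eigenvalues. The ellipsoid $\mathcal E(K)=K^{1/2}\mathbb B$ is the unit ball of its RKHS. The outcome-aligned population determines
$$K_0=\int m_x\otimes m_x\,P_X(dx)\in\mathfrak K.$$

**Lemma 1 (Overlap Confines the CDRF to a Thin Ellipsoid).** *Under Conditions 1 and 2, $\theta_0\in\sqrt{c_1}\,\mathcal E(K_0)$. Every $K\in\mathfrak K$ satisfies $\mathcal E(K)\subseteq\Theta$ and $\lambda_{J+i}(K)\le d_J^2/i$ for $J\ge0$ and $i\ge1$.*

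The first claim is the integral representation of an RKHS familiar from random features (Bach, 2017). The last goes back to Ismagilov (1968). Together they place $\theta_0$ in an ellipsoid whose $2J$-th semiaxis is at most of order $d_J/\sqrt J$. The orientation of this ellipsoid is unknown. The next lemma shows that a single local net suffices to find it.

**Lemma 2 (A Local Net Determines the Ellipsoid).** *For $\delta>0$ and $K,K'\in\mathfrak K$, the Hausdorff distance satisfies*
$$\operatorname{Haus}\{\mathcal E(K),\mathcal E(K')\}^2\le4\delta^2+4\delta^{-2}\max_{u,v\in\mathcal U_\delta}|\langle u,(K-K')v\rangle|.$$

### 2.3 Estimation Algorithms

For a measurement $(X,A,Y)$, put $Z(u)=Yu(A)/\pi(A\mid X)$. Then
$$\mathbb E[Z(u)\mid X]=\langle m_X,u\rangle,\qquad \mathbb E[Z(u)^2\mid X]\le c_\mu\|u\|^2,\qquad |Z(u)|\le c_\mu\|u\|_\infty.\tag{1}$$
Write $Z_{il}$ for measurement $l$ of outcome-aligned individual $i$. Let $\widehat\ell(u)$ be the mean of $Z(u)$ over the fully aligned sample.

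For a finite-dimensional space $V$, let $\widehat\theta_V$ minimize $\|\theta\|^2-2\widehat\ell(\theta)$ over $V$. This is Lim and Luedtke's one-step loss without fusion, with known weights and the outcome regression set to zero. By (1), if $V$ is independent of the fully aligned sample, then
$$\mathbb E\big[\|\widehat\theta_V-\theta_0\|^2\mid V\big]\le c_\mu\dim(V)/n+\operatorname{dist}(\theta_0,V)^2.\tag{2}$$
Both algorithms require $L\ge2$ and use the outcome-aligned sample only to choose $V$.

**Algorithm 1 (Estimation over a general class).**

1. With $\delta=2\delta_N$, compute $\widehat K(u,v)=N^{-1}\sum_iZ_{i1}(u)Z_{i2}(v)$ for $u,v\in\mathcal U_\delta$.
2. Choose $\widetilde K\in\mathfrak K$ to minimize $\max_{u,v\in\mathcal U_\delta}|\langle u,\widetilde Kv\rangle-\widehat K(u,v)|$.
3. Let $\widehat J$ minimize $J/n+\lambda_{J+1}(\widetilde K)$. Return $\widehat\theta_V$, with $V$ spanned by the leading $\widehat J$ eigenfunctions of $\widetilde K$.

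Compactness of $\Theta$ ensures that a measurable minimizer exists in step 2.

For RKHS classes there is a closed form. Let $(e_j)$ be orthonormal with $\|e_j\|_\infty\le M_e$, let $\beta\ge1/2$, and define
$$\Theta_\beta=\Big\{f=\sum_j f_je_j:\ \sum_jj^{2\beta}f_j^2\le R^2,\ \|f\|_\infty\le\tfrac12\Big\}.$$
Up to constants, this is the class in Lim and Luedtke's Theorem 4, with $\beta=(1-2\alpha)/(2p)$ in their notation. Put
$$\rho=\frac{2\beta}{2\beta+1},\qquad \eta=(NL^2)^{-\frac{2\beta}{4\beta+1}}+(NL)^{-\rho}.$$

**Algorithm 2 (Estimation over $\Theta_\beta$).**

1. Set $D=\lceil(\eta+1/n)^{-1/(2\beta)}\rceil$, $J=\lceil n^{1/(2\beta+2)}\rceil$ and $J_0=\lceil(n/N)^{1/(2\beta+1)}\rceil$.
2. For each $i$, average $(Z_{il}(e_j))_{j\le D}$ over two disjoint sets of $\lfloor L/2\rfloor$ measurements, obtaining $\widehat g_i,\widehat g_i'\in\mathbb R^D$.
3. Let $\widehat S$ be the symmetric part of $N^{-1}\sum_i\widehat g_i\widehat g_i'^{\top}$.
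4. Identify $\mathbb R^D$ with $\operatorname{span}(e_1,\dots,e_D)$. Return $\widehat\theta_V$, with $V$ spanned by $e_1,\dots,e_{J_0}$ and the leading $\min(J,D)$ eigenvectors of $\widehat S$.

## 3 Risk Guarantees and Exact Worst-Case Gains from Data Fusion

### 3.1 Overview

We first bound the risk of Algorithm 1, and then show that either it or a non-fusion estimator attains the minimax rate. Next we vary the number of doses. Lastly, we show that weakening Condition 1(c) or Condition 2 can remove the gain. Conditions 1 and 2 are in force unless stated otherwise. Proofs are in the appendix.

### 3.2 Risk Bound

**Theorem 1 (Risk Bound for Algorithm 1).** *If $L\ge2$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat\theta-\theta_0\|^2\lesssim\min_{J\ge0}\Big\{\frac Jn+\lambda_{J+1}(K_0)\Big\}+\delta_N^2\le2\gamma_n+\delta_N^2.$$

The first bound adapts to the population. If its curves span an unknown space of dimension $J$, the risk is at most of order $J/n+\delta_N^2$.

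### 3.3 Exact Gain from Data Fusion

**Theorem 2 (Minimax Risk from Overlap Alone).** *For every $\Theta$, all $N\ge1$ and all $n_X\ge0$,*
$$\mathcal R_1\asymp\underline{\mathcal R}\asymp\varepsilon_n^2,\qquad\qquad \mathcal R_L\asymp\gamma_n+\min(\varepsilon_n^2,\delta_N^2)\quad(L\ge2).$$
*The last lower bound has a constant that also depends on $L$. The bound $\mathcal R_L\gtrsim\gamma_n$ holds uniformly in $L$.*

The non-fusion rate $\varepsilon_n^2$ is the classical local entropy rate (Birgé, 1983; Neykov, 2023). The first statement shows that some assumption on the nuisances is needed in Lim and Luedtke's Theorem 4. The second shows that an extra dose per individual can produce a gain without one.

For a fixed class and fixed $L\ge2$, fusion therefore improves the rate if and only if $\gamma_n=o(\varepsilon_n^2)$ and $\delta_N=o(\varepsilon_n)$. The floor $\gamma_n$ persists even if the law of the curve $m_X$ under $P_X$ is known, because the lower bound holds that law fixed.

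The gain cannot be obtained by estimating linear summaries one at a time.

**Proposition 1 (No Gain for Linear Summaries).** *Let $\Psi$ be linear on the span of $\Theta$ and bounded on $\Theta$. Put $\omega=\sup\{\Psi f:f\in\Theta,\ \|f\|\le n^{-1/2}\}$. For all $N$, $L$ and $n_X$, the minimax mean squared error for $\Psi\theta_0$ is of order $\omega^2$, with or without fusion.*

Here $\omega$ is the modulus of continuity of Donoho and Liu (1991).

### 3.4 Many Doses or One Dose per Individual

**Theorem 3 (Dependence on the Number of Doses).** *For $\Theta=\Theta_\beta$, define*
$$\psi(s)=n^{-\frac{2\beta+1}{2\beta+2}}+n^{-\rho}N^{-\frac1{2\beta+1}}+\min(n^{-\rho},s).$$
*For all $N\ge1$, $L\ge2$ and $n_X\ge0$,*
$$\psi(\eta)\lesssim\mathcal R_L\lesssim\psi(\eta\log^2n).$$
*The constants also depend on $\beta$, $R$ and $M_e$, but not on $L$. The upper bound is attained by Algorithm 2 or by a non-fusion estimator.*

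The middle term of $\psi$ is the cost of seeing only $N$ curves. It shows that $N\asymp n^{1/(2\beta+2)}$ intensively measured individuals are necessary and sufficient for the full gain.

We now return to one dose per individual, where individuals with equal covariates can stand in for repeated doses.

**Theorem 4 (Ties Replace Repeated Doses).** *Let $L=1$ and $\mathcal X=\{1,\dots,k\}$ with $k$ even. Add the restriction $c_1^{-1}\le kP_X(x)\le c_1$ for all $x$. There is a constant $C_0=C_0(c_1,c_\mu)$ such that, whenever*
$$C_0(n+n_X)(n+n_X+N)\le k\le N^2,$$
*the minimax risk is of order $\gamma_n+\min(\varepsilon_n^2,\delta_{N^2/k}^2)$.*

If $k/\{(n+n_X)N\}\to\infty$, then with probability tending to one no target individual has a covariate match in the outcome-aligned sample. Fusion still gives the full gain once $N^2/k$ is large enough.

### 3.5 Role of the Conditions

Our model strengthens that of Lim and Luedtke in two substantive ways, and both matter.

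**Proposition 2 (Two Ways to Lose the Gain).**

(a) *If Condition 2 is weakened to $\theta_0\in\Theta_\beta$ and $\|m_x\|_\infty\le1/2$, then $\mathcal R_L\asymp n^{-\rho}$ for all $N$, $L$ and $n_X$. The constants also depend on $\beta$, $R$ and $M_e$.*

(b) *Let $\mu$ be uniform on $[0,1]$ and let $\Theta$ be the 1-Lipschitz functions bounded by $1/2$. Suppose the dose density in the outcome-aligned sample is unknown, with values in $[c_\mu^{-1},c_\mu]$. Then $\mathcal R_L\asymp n^{-2/3}$ for all $N$ and $n_X$, with constants that also depend on $L$.*

## 4 Examples

The table evaluates Theorem 2. The first row is verified in Appendix A.6. The others take $\mu$ uniform and use classical widths and entropies (Lorentz et al., 1996).

| Class | $d_J$ | $H(\varepsilon)$ | No fusion: $\varepsilon_n^2$ | Floor: $\gamma_n$ | $\delta_N^2$ |
|---|---|---|---|---|---|
| $\Theta_\beta$ | $J^{-\beta}$ | $\varepsilon^{-1/\beta}$ | $n^{-\frac{2\beta}{2\beta+1}}$ | $n^{-\frac{2\beta+1}{2\beta+2}}$ | $N^{-\frac{2\beta}{4\beta+1}}$ |
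| $s$-Hölder on $[0,1]^d$ | $J^{-s/d}$ | $\varepsilon^{-d/s}$ | $n^{-\frac{2s}{2s+d}}$ | $n^{-\frac{2s+d}{2s+2d}}$ | $N^{-\frac{2s}{4s+d}}$ |
| Lipschitz on $[0,1]$ | $J^{-1}$ | $\varepsilon^{-1}$ | $n^{-2/3}$ | $n^{-3/4}$ | $N^{-2/5}$ |
| Bounded variation on $[0,1]$ | $J^{-1/2}$ | $\varepsilon^{-1}$ | $n^{-2/3}$ | $n^{-2/3}$ | $N^{-2/5}$ |

For Hölder classes, fusion replaces $s$ by $s+d/2$. For every class, $\gamma_n\le1/(2\sqrt n)$. A large enough outcome-aligned sample thus removes the curse of dimensionality in the dose, as far as $n$ is concerned.

The last two rows have the same entropy and the same non-fusion rate, yet only one benefits from fusion. For Lipschitz curves with $L=2$, the gain begins at $N\asymp n^{5/3}$ and is complete at $N\asymp n^{15/8}$. By Theorem 3, $N\asymp n^{1/4}$ individuals with $L\asymp n^{7/8}$ doses each do as well, up to logarithms.

## 5 Discussion

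When nuisance functions cannot be learned, an outcome-aligned source can still reveal the directions in which individual curves vary. Overlap confines the target curve to those directions, and the fully aligned sample locates it among them.

Our estimators use $X$ only through $\pi$. The upper bounds therefore allow $X$ to include unrecorded traits, provided Conditions 1 and 2 hold for the enlarged covariate. Overlap is then a bound on unmeasured selection of the kind used in sensitivity analysis (Nie et al., 2021).

Some limitations remain. Repeated dosing assumes no carryover. Algorithm 1 searches over a net that can be exponentially large, and both algorithms use knowledge of the class. Theorem 3 has a gap of $\log^2n$ in one term, and we have not found the dependence on $L$ for general classes. We have not run simulations.

## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
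- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Bonvini, M., & Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
- Cai, T. T., Kim, D., & Pu, H. (2024). Transfer learning for functional mean estimation: Phase transition and adaptive algorithms. arXiv:2401.12331.
- Cai, T. T., Li, H., & Ma, R. (2021). Optimal structured principal subspace estimation: Metric entropy and minimax rates. *JMLR* 22.
- Cheng, J. J., & Chen, G. (2026). Causal generalization of continuous treatment effects under covariate shift. arXiv:2608.19383.
- Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.
- Hall, P., Müller, H.-G., & Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34.
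- Ismagilov, R. S. (1968). On n-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.* 2.
- Kennedy, E. H., Ma, Z., McHugh, M. D., & Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B* 79.
- Kim, S.-J., & Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
- Kong, W., Somani, R., Song, Z., Kakade, S., & Oh, S. (2020). Meta-learning for mixed linear regression. *ICML*.
- Li, S., & Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110.
- Lim, J., & Luedtke, A. (2025). Estimation of causal dose-response functions under data fusion. arXiv preprint.
- Lorentz, G. G., von Golitschek, M., & Makovoz, Y. (1996). *Constructive Approximation: Advanced Problems*. Springer.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory* 69.
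- Nie, X., Imbens, G., & Wager, S. (2021). Covariate balancing sensitivity analysis for extrapolating randomized trials across locations. arXiv preprint.
- Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Tripuraneni, N., Jin, C., & Jordan, M. I. (2021). Provable meta-learning of linear representations. *ICML*.
- Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.
- van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.
- Yan, S., & Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
- Yao, F., Müller, H.-G., & Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *JASA* 100.
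- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zeng, Z., Kennedy, E. H., Bodnar, L. M., & Naimi, A. I. (2023). Efficient generalization and transportation. arXiv:2302.00092.

# Appendix

## A Proofs

We use four standard inequalities.

**(Bernstein)** Let each of $S_1,\dots,S_p$ be a sum of independent centered variables bounded by $b$, with total variance at most $v$. Then $(\mathbb E\max_jS_j^2)^{1/2}\lesssim\sqrt{v\log 2p}+b\log2p$ (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10).

**(Matrix sums)** Let $T_i$ be independent centered $D\times D$ matrices, and let $v$ be the larger operator norm of $\sum\mathbb ET_iT_i^\top$ and $\sum\mathbb ET_i^\top T_i$. Then (Tropp, 2016)
$$\mathbb E\Big\|\sum T_i\Big\|_{\rm op}^2\lesssim v\log(2D)+\log^2(2D)\,\mathbb E\max_i\|T_i\|_{\rm op}^2.$$

**(Van Trees)** Give the coordinates of $z\in[-1,1]^J$ independent priors with density $\frac{15}{16}(1-z_j^2)^2$, whose Fisher information is $10$. In a regular model with information matrix at most $\mathcal I$, every estimator satisfies $\mathbb E(\widehat z-z)(\widehat z-z)^\top\succeq(\mathcal I+10I)^{-1}$ (Van Trees, 1968).

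**(Fano)** Suppose $p\ge2$ laws each have Kullback–Leibler divergence at most $\frac14\log p$ from a common law. Then every test between them has average error at least $1/10$. Otherwise Fano's inequality would give $\frac34\log p\le0.33+0.1\log p$, which is false.

### A.1 Geometry of the Ellipsoid (Proof of Lemmas 1 and 2)

The set $\mathcal E(K)$ is compact and convex, with support function $s_K(u)=\langle u,Ku\rangle^{1/2}$. Jensen's inequality and overlap give
$$\langle\theta_0,u\rangle^2\le\int\langle m_x,u\rangle^2\,Q_X(dx)\le c_1s_K(u)^2\quad\text{for }K=K_0.$$
Hence $\theta_0\in\sqrt{c_1}\mathcal E(K_0)$. Since $s_K(u)\le\sup_{f\in\Theta}\langle f,u\rangle$, we also have $\mathcal E(K)\subseteq\Theta$.

If $\Pi$ is the projection onto a space $V$ of dimension at most $J$, then
$$i\lambda_{J+i}(K)\le\sum_{j>J}\lambda_j(K)\le\operatorname{tr}\{(I-\Pi)K\}=\int\operatorname{dist}(f,V)^2\,\nu(df).$$
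Taking the infimum over $V$ proves Lemma 1.

For Lemma 2, we first show that
$$\|v\|\le\max\Big\{2\delta,\ \frac2\delta\max_{u\in\mathcal U_\delta}\langle v,u\rangle\Big\}\qquad\text{for all }v\in2\Theta.\tag{S1}$$
If $\|v\|>2\delta$, then $\delta v/\|v\|\in\Theta\cap\delta\mathbb B$. By maximality, some $u\in\mathcal U_\delta$ lies within $\delta/2$ of this point. Then $\langle v,u\rangle\ge\delta\|v\|/2$, which proves (S1).

Let $\Delta$ be the maximum in Lemma 2, and let $\mathcal C$ be the convex hull of $\mathcal U_\delta$. By bilinearity, $|s_K^2-s_{K'}^2|\le\Delta$ on $\mathcal C$, so $|s_K-s_{K'}|\le\sqrt\Delta$ there. For $f\in\mathcal E(K)$, the minimax theorem gives
$$\min_{f'\in\mathcal E(K')}\max_{u\in\mathcal C}\langle f-f',u\rangle=\max_{u\in\mathcal C}\{\langle f,u\rangle-s_{K'}(u)\}\le\sqrt\Delta.$$
By Lemma 1, $f-f'\in2\Theta$. At the minimizing $f'$, (S1) therefore gives $\|f-f'\|^2\le4\delta^2+4\Delta/\delta^2$. Exchanging $K$ and $K'$ completes the proof. ∎

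### A.2 Risk Bound for Algorithm 1 (Proof of Theorem 1)

Let $h=\operatorname{Haus}\{\mathcal E(\widetilde K),\mathcal E(K_0)\}$ and $\delta=2\delta_N$.

**Step 1. Show $\mathbb Eh^2\lesssim\delta_N^2$.** If $H(\delta)=0$, considering pairs $\pm f$ shows that $d_0\le\delta/4$, and so $h\le\delta/4$. Otherwise $\log(2|\mathcal U_\delta|^2)\le3H(\delta)\le3N\delta^4$.

By (1), $Z_{i1}(u)Z_{i2}(v)$ has mean $\langle u,K_0v\rangle$, second moment at most $c_\mu^2\delta^4$, and absolute value at most $c_\mu^2/4$. Bernstein's inequality gives
$$\mathbb E\max_{u,v\in\mathcal U_\delta}|\widehat K(u,v)-\langle u,K_0v\rangle|\lesssim\delta^4.$$
Because $K_0\in\mathfrak K$, the corresponding maximum for $\widetilde K-K_0$ is at most twice this one. Lemma 2 gives the claim.

**Step 2. Bound the risk.** Lemma 1 gives $\operatorname{dist}(\theta_0,V)\le\sqrt{c_1}\{\lambda_{\widehat J+1}(\widetilde K)^{1/2}+h\}$. By (2), the conditional risk is at most of order $\min_J\{J/n+\lambda_{J+1}(\widetilde K)\}+h^2$.

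The two support functions differ by at most $h$ on the unit sphere. The Courant–Fischer formula then gives $\lambda_j(\widetilde K)^{1/2}\le\lambda_j(K_0)^{1/2}+h$, proving the first inequality.

For the second, take any $J$ and put $i=\lfloor d_J\sqrt n\rfloor$. By Lemma 1,
$$\frac{J+i}n+\lambda_{J+i+1}(K_0)\le\frac Jn+\frac{2d_J}{\sqrt n}.\qquad∎$$

### A.3 Least Favorable Populations (Lemmas S1 and S2)

**Construction.** Let $P_X$ be uniform, $Y\in\{-1,1\}$ and $\kappa=1-1/c_1$. Divide $\mathcal X$ into $B$ blocks of equal mass. Divide each block into two halves of equal mass, indexed by $\sigma=\pm1$.

Let $\Lambda$ be a finitely supported law on $\Theta\times[-1,1]$. Each block independently draws a label $(f,t)\sim\Lambda$ and a fair sign $\xi$. On its half $\sigma$, set
$$m_x=\sigma\xi f,\qquad \frac{dQ_X}{dP_X}(x)=1+\kappa\sigma\xi t.$$
Every realization satisfies Conditions 1 and 2. Its CDRF is the average of $\kappa tf$ over the blocks. With $\theta_\Lambda=\kappa\,\mathbb E_\Lambda[tf]$, it follows that
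$$\mathbb E\|\theta_0-\theta_\Lambda\|^2\le1/(4B).\tag{S2}$$
If $\Lambda$ is a point mass, then $\theta_0=\theta_\Lambda$.

Each block has mass $1/B$ under both $P_X$ and $Q_X$. The vector $\mathbf b$ of the individuals' blocks is therefore uniform and independent of the labels and signs. We use a set of *good* vectors, of probability at least $1/2$, on which:

- each of the $n+n_X$ target individuals is alone in its block;
- at most $W$ unordered pairs of outcome-aligned measurements share a block.

For $\mathcal X=[0,1]^r$, we call $\mathbf b$ good when all individuals occupy distinct blocks. Then $W=N\binom L2$, and $B$ may be arbitrarily large.

Condition on a good $\mathbf b$ and average over labels and signs. Different blocks yield independent data. The identity
$$\mathbb E\big[(1+\kappa\sigma\xi t)\{1+y\sigma\xi f(a)\}\big]=1+y\theta_\Lambda(a)$$
gives the first of the following facts, and the second is immediate.

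**(F1)** Target covariates are uniform on their blocks, and fully aligned outcomes satisfy $\Pr(Y=y\mid X,A)=\{1+y\theta_\Lambda(A)\}/2$.

**(F2)** The outcome-aligned sample depends on $\Lambda$ only through the law of $f$.

**Lemma S1 (Linear Families).** *Suppose $\theta_{\Lambda_z}=\sum_{j\le J}z_jh_j$ for $z\in[-1,1]^J$, where the $h_j$ have invertible Gram matrix $\Gamma$. Suppose that, given any good $\mathbf b$, the outcome-aligned sample has Fisher information at most $I$ about $z$. Then*
$$\mathcal R_L\ge\frac{J}{4\{2c_\mu n+11\operatorname{tr}(\Gamma^{-1})/J\}}-\frac1{4B}.$$

*Proof.* By (F1) and $|\theta_\Lambda|\le1/2$, the fully aligned sample has information at most $\frac43c_\mu n\Gamma$. Project an estimator onto the span of the $h_j$ and apply van Trees' inequality given $\mathbf b$. Its Bayes risk for $\theta_{\Lambda_z}$ is at least
$$\operatorname{tr}\{\Gamma(2c_\mu n\Gamma+11I)^{-1}\}=\operatorname{tr}\{(2c_\mu nI+11\Gamma^{-1})^{-1}\}\ge\frac{J^2}{2c_\mu nJ+11\operatorname{tr}\Gamma^{-1}}.$$
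Now use $\|\widehat\theta-\theta_0\|^2\ge\frac12\|\widehat\theta-\theta_\Lambda\|^2-\|\theta_0-\theta_\Lambda\|^2$, the probability of a good $\mathbf b$, and (S2). ∎

**Lemma S2 (A Curve with a Hidden Sign).** *We have $\mathcal R_L\gtrsim\min(\varepsilon_n^2,\delta_W^2)$ and $\mathcal R_L\gtrsim\varepsilon_{n+NL}^2$.*

*Proof.* Put $c_*=(8c_\mu)^{-1/2}$. For $u\in\mathcal U_\varepsilon$, let $\Lambda$ be the point mass at $(f,t)=(c_*u,1)$. The resulting CDRFs are $\kappa c_*\varepsilon/2$-separated. We bound the divergence from the law with $f=0$, given a good $\mathbf b$.

The covariates have the same law in all cases, so condition on them too. For every $x$,
$$s_x:=\int f^2\,\pi(\cdot\mid x)\,d\mu\le s:=\varepsilon^2/8.$$
By (F1) and the $\chi^2$ bound, each fully aligned observation contributes at most $s$.

A block with $q$ outcome-aligned measurements has likelihood ratio $\mathbb E_\xi\prod_{l\le q}\{1+\xi\sigma_lY_lf(A_l)\}$. Under $f=0$, its second moment is
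$$\mathbb E_{\xi,\xi'}\prod_{l\le q}(1+\xi\xi's_{X_l})\le\sum_i\binom q{2i}s^{2i}\le(1+s^2)^{\binom q2}.$$
The last step holds because every set of $2i$ measurements is a union of $i$ pairs. The total divergence is thus at most $ns+Ws^2$.

If $\varepsilon<\min(\varepsilon_n,\delta_W)$, then $H(\varepsilon)\ge\max(n\varepsilon^2,W\varepsilon^4)>0$. The divergence is then at most $H(\varepsilon)/4$, and Fano's inequality gives the first claim. By convexity of the divergence over the signs, it is also at most $(n+NL)s$. This gives the second claim. ∎

### A.4 Minimax Risk from Overlap Alone (Proof of Theorem 2)

**Step 1. Upper bounds.** Let $\varepsilon=2\varepsilon_n$. Following Yatracos (1985), let $\underline\theta$ minimize $\max_{u\in\mathcal U_\varepsilon}|\langle\theta,u\rangle-\widehat\ell(u)|$ over $\Theta$. Let $\Delta$ be the value of this criterion at $\theta_0\in\Theta$. By (S1),
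$$\|\underline\theta-\theta_0\|\le2\varepsilon+4\Delta/\varepsilon.$$
If $H(\varepsilon)>0$, then $\log(2|\mathcal U_\varepsilon|)\le2n\varepsilon^2$, and (1) with Bernstein's inequality gives $\mathbb E\Delta^2\lesssim\varepsilon^4$. If $H(\varepsilon)=0$, then $\Theta$ has diameter at most $\varepsilon/2$. Hence $\mathcal R_L\le\underline{\mathcal R}\lesssim\varepsilon_n^2$.

For $L\ge2$, Theorem 1 now gives
$$\mathcal R_L\lesssim\min(\varepsilon_n^2,\gamma_n+\delta_N^2)\le\gamma_n+\min(\varepsilon_n^2,\delta_N^2).$$

**Step 2. Entropy lower bounds.** Apply Lemma S2 with $W=N\binom L2$. For $L=1$, it gives $\mathcal R_1\gtrsim\varepsilon_n^2$. For $L\ge2$, it gives $\mathcal R_L\gtrsim\min(\varepsilon_n^2,\delta_N^2/L)$.

**Step 3. Width lower bound.** Let $J\ge1$ be the largest integer with $d_{J-1}\ge J/\sqrt n$. Then $d_J<(J+1)/\sqrt n$, so $\gamma_n\le3J/n$.

As in the construction of an Auerbach basis, choose $f_1,\dots,f_J\in\Theta$ to maximize the determinant of their Gram matrix $G$. The maximum is positive because $d_{J-1}>0$. Each $f_j$ then maximizes, over $\Theta$, the distance to the span $V_j$ of the others. Therefore
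$$(G^{-1})_{jj}=\operatorname{dist}(f_j,V_j)^{-2}\le d_{J-1}^{-2}\le n/J^2.$$

Let $\Lambda_z$ be uniform on the pairs $(f_j,z_j)$. By (F2), the outcome-aligned sample carries no information about $z$. Lemma S1 applies with $h_j=\kappa f_j/J$ and $\operatorname{tr}(\Gamma^{-1})/J\le n/\kappa^2$. For some $c>0$ depending only on $c_1$ and $c_\mu$, it gives
$$\mathcal R_L\ge c\gamma_n-1/(4B).\tag{S3}$$
Let $B\to\infty$. ∎

### A.5 No Gain for Linear Summaries (Proof of Proposition 1)

Let $\|\cdot\|_\Theta$ be the gauge of $\Theta$. On the span of $\Theta$, we have $|\Psi f|\le\omega\max(\|f\|_\Theta,\sqrt n\|f\|)$. Apply the Hahn–Banach theorem to the diagonal in the product of the two normed spaces. This yields $\Psi=\Psi_1+\langle g,\cdot\rangle$, with $|\Psi_1|\le\omega$ on $\Theta$ and $\|g\|\le\omega\sqrt n$. By (1), $\widehat\ell(g)$ has mean squared error at most $(1+c_\mu)\omega^2$.

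Conversely, choose $f\in\Theta$ with $\|f\|\le n^{-1/2}$ and $\Psi f\ge\omega/2$. Let $\Lambda$ be the point mass at $(f,c_*)$ or at $(f,-c_*)$. By (F1) and (F2), each law has divergence at most $c_\mu c_*^2=1/8<\frac14\log2$ from the law for $(f,0)$. The two values of $\Psi\theta_0$ differ by at least $\kappa c_*\omega$, so Fano's inequality gives the lower bound. ∎

### A.6 Dependence on the Number of Doses (Proof of Theorem 3)

Put $c_\beta=\min\{R,1/(2M_e)\}$. Since $\beta\ge1/2$, the class $\Theta_\beta$ contains the ball of radius $c_\beta J^{-\beta}$ in $\operatorname{span}(e_1,\dots,e_J)$. It also lies within $R(J+1)^{-\beta}$ of that span. Hence $d_J\asymp(J+1)^{-\beta}$, and volume comparison gives $H(\varepsilon)\asymp\varepsilon^{-1/\beta}$ for small $\varepsilon$. This verifies the first row of the table.

**Step 1. Lower bound.** The first term of $\psi$ follows from (S3). The third follows from the two parts of Lemma S2, with $W\le NL^2$. The second is at most $1/n$ if $N>n$, so suppose $N\le n$.

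Let $t=1$ and $f=c_\beta J_0^{-\beta-1/2}\sum_{j\le J_0}\chi_je_j$, where the $\chi_j$ are independent signs with means $z_j/(2\sqrt N)$. Even the labels of the $N$ outcome-aligned blocks have information at most $I/3$ about $z$. Here $\operatorname{tr}(\Gamma^{-1})/J_0\asymp NJ_0^{2\beta+1}\asymp n$. Lemma S1 with $B\to\infty$ gives
$$\mathcal R_L\gtrsim J_0/n\ge n^{-\rho}N^{-1/(2\beta+1)}.$$

**Step 2. Error of $\widehat S$.** Put $\bar\eta=\eta+1/n$. The choice of $D$ ensures $D\le n$ and
$$D^{-2\beta}+\frac D{NL}+\sqrt{\frac D{NL^2}}\lesssim\bar\eta.\tag{S4}$$
Condition on the outcome-aligned covariates. Let $g_i$ hold the first $D$ coefficients of $m_{X_i}$, and put $S=N^{-1}\sum_ig_ig_i^\top$. Write $g_i=S^{1/2}a_i$ with $a_i$ in the range of $S$. Then $N^{-1}\sum_ia_ia_i^\top\preceq I$, so $|a_i|^2\le N$ and $N^{-1}\sum_i|a_i|^2\le D$.

The errors $\zeta_i=\widehat g_i-g_i$ and $\zeta_i'=\widehat g_i'-g_i$ are independent. By (1), each averages $\lfloor L/2\rfloor$ independent centered vectors with covariance at most $c_\mu I$ and norm $\lesssim\sqrt D$. Define
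$$F_1=\frac1N\sum_ia_i(\zeta_i+\zeta_i')^\top,\qquad F_2=\frac1N\sum_i\zeta_i\zeta_i'^\top,\qquad\tau=\tfrac12\|F_1\|_{\rm op}^2+\|F_2\|_{\rm op}.$$
Since $u^\top(\widehat S-S)u=(S^{1/2}u)^\top F_1u+u^\top F_2u$, we have
$$\tfrac12S-\tau I\preceq\widehat S\preceq\tfrac32S+\tau I.\tag{S5}$$

View $F_1$ as a sum over measurements. Its variance parameter is $\lesssim D/(NL)$, and each summand has squared norm $\lesssim D/(NL^2)$.

View $F_2$ as a sum of matrices $T_i$ over individuals. Its variance parameter is $\lesssim D/(NL^2)$. The bounded differences inequality gives $(\mathbb E|\zeta_i|^{2q})^{1/q}\lesssim qD/L$ for $q\ge1$. Take $q=2+\log D$. Considering $N\le D^2$ and $N>D^2$ separately shows that $N^{1/q}\le e^2+N/D$. Thus
$$\mathbb E\max_i\|T_i\|_{\rm op}^2\le\Big(\sum_i\mathbb E\|T_i\|_{\rm op}^{2q}\Big)^{1/q}\lesssim q^2\Big\{\frac{D^2}{(NL)^2}+\frac D{NL^2}\Big\}.$$
The matrix sum inequality and (S4) now give $\mathbb E\tau\lesssim\bar\eta\log^2n$.

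**Step 3. Upper bound.** Let $w=dQ_X/dP_X$ and $\theta_N=N^{-1}\sum_iw(X_i)m_{X_i}$, which has mean $\theta_0$. We split $\theta_0$ into three pieces.

- Because $V$ contains $e_1,\dots,e_{J_0}$, we have $\mathbb E\operatorname{dist}(\theta_0-\theta_N,V)^2\le c_1^2R^2J_0^{-2\beta}/N$.
- The part of $\theta_N$ beyond coordinate $D$ has squared norm at most $c_1^2R^2D^{-2\beta}$.
- The remaining part is $\bar g=N^{-1}\sum_iw(X_i)g_i$. It lies in $V$ if $J\ge D$.

If $J<D$, let $u\in\mathbb R^D$ be a unit vector orthogonal to the leading $J$ eigenvectors of $\widehat S$. The Cauchy–Schwarz inequality and (S5) give
$$(u^\top\bar g)^2\le c_1^2u^\top Su\le2c_1^2\{\lambda_{J+1}(\widehat S)+\tau\}\le c_1^2\{3\lambda_{J+1}(S)+4\tau\}.$$
The matrix $S$ is a compression of a member of $\mathfrak K$, so Lemma 1 gives $\lambda_{J+1}(S)\lesssim J^{-2\beta-1}$. By (2), the risk is at most of order
$$\frac{J+J_0}n+\frac{J_0^{-2\beta}}N+J^{-2\beta-1}+\bar\eta\log^2n\ \lesssim\ n^{-\frac{2\beta+1}{2\beta+2}}+n^{-\rho}N^{-\frac1{2\beta+1}}+\eta\log^2n.$$
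When $\eta\log^2n>n^{-\rho}$, use the estimator $\underline\theta$ of A.4 instead. ∎

### A.7 Ties Replace Repeated Doses (Proof of Theorem 4)

Put $M=N^2/k$ and take $C_0\ge8$. The hypothesis implies $n\le\sqrt k\le N\le k$.

**Step 1. Lower bound.** Use A.3 with $B=k/2$ blocks of two points each. Some target individual shares a block with another individual with probability at most $2/C_0\le1/4$. The expected number of outcome-aligned pairs sharing a block is at most $M$. By Markov's inequality, we may take $W=4M$.

Lemma S2 gives the term $\min(\varepsilon_n^2,\delta_M^2)$. In (S3), we have $1/(4B)\le1/(2C_0n)\le\gamma_n/(2C_0)$. This gives the term $\gamma_n$ once $C_0$ is large enough.

**Step 2. Upper bound.** Draw an independent $N'\sim\mathrm{Poisson}(N/2)$. If $N'>N$, return zero. This event has probability at most $2/N\le2\gamma_n$, so it suffices to analyze the procedure applied to $N'$ i.i.d. observations.

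The data at different covariate values are now independent. Value $x$ appears at least twice with probability $r_x\asymp(N/k)^2$, and $\sum_xr_x\le M':=c_1^2M$. Using the first two observations at each repeated value, set
$$\widehat K(u,v)=\frac1{M'}\sum_x\mathbf 1\{x\text{ is repeated}\}\,Z_{x1}(u)Z_{x2}(v).$$
Its mean is $\langle u,K_*v\rangle$, where $K_*=\sum_x(r_x/M')\,m_x\otimes m_x$. This operator belongs to $\mathfrak K$ because $0\in\Theta$. Since $Q_X(x)\lesssim1/k\lesssim r_x/M'$, the proof of Lemma 1 gives $\theta_0\in C\,\mathcal E(K_*)$ for some $C=C(c_1)$.

For $u,v\in\mathcal U_\delta$, the independent summands are bounded by $c_\mu^2/(4M')$ and have total variance at most $c_\mu^2\delta^4/M'$. Run steps 2 and 3 of Algorithm 1 with this $\widehat K$ and $\delta=2\delta_M$. The proof in A.2, with $(K_*,M)$ in place of $(K_0,N)$, bounds the risk by a constant times $\gamma_n+\delta_M^2$. The bound $\varepsilon_n^2$ from A.4 is also available. ∎

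### A.8 Two Ways to Lose the Gain (Proof of Proposition 2)

Both upper bounds follow from the estimator $\underline\theta$ of A.4. It needs only $\theta_0\in\Theta$ and the known dose density of the fully aligned sample.

**(a)** Let $J=\lceil n^{1/(2\beta+1)}\rceil$. Let $\Lambda_z$ be uniform on the pairs
$$\big(e_j/(2M_e),\ c_\beta J^{1/2-\beta}z_j\big),\qquad j\le J.$$
These curves are bounded by $1/2$, and $|t|\le1$ because $\beta\ge1/2$.

If no index $j$ is drawn by more than $2B/J$ blocks, then $\|\theta_0\|\le c_\beta J^{-\beta}$, and so $\theta_0\in\Theta_\beta$. The complementary event has probability tending to zero as $B\to\infty$, uniformly in $z$. It can be ignored, because estimators may be projected onto $\Theta_\beta$, after which the loss is at most one.

By (F2), the outcome-aligned sample is uninformative about $z$. Also $\operatorname{tr}(\Gamma^{-1})/J\asymp J^{2\beta+1}\asymp n$. The proof of Lemma S1 gives $\mathcal R_L\gtrsim J/n\ge n^{-\rho}$.

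**(b)** Let $U$ be uniform on $L+1$ distinct points of absolute value at most $1-1/c_\mu$. No polynomial $p$ of degree below $L$ satisfies $(1+U)p(U)=1$ almost surely. Indeed, that identity would then hold everywhere, including at $-1$. Rescaling the residual from projecting $1$ onto such functions gives a function $g$ with
$$|g|\le1,\qquad\mathbb Eg(U)>0,\qquad\mathbb E[g(U)(1+U)p(U)]=0\quad(\deg p<L).\tag{S6}$$

Divide $[0,1]$ into $J=\lceil n^{1/3}\rceil$ equal cells. Let $\phi_j$ be the tent function with slopes $\pm1$ supported on the left half of cell $j$. Each block draws independent pairs $(U_j,\chi_j)$, $j\le J$. Here $U_j$ is a copy of $U$, and $\chi_j$ is a sign with $\mathbb E[\chi_j\mid U_j]=z_jg(U_j)$.

Set $f=\sum_j\chi_j\phi_j$ and $t=1$. On this block, let the outcome-aligned dose density be $1+U_j$ on the left half of cell $j$ and $1-U_j$ on the right half. Fact (F1) is unchanged.

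Given $\sigma\xi$, the likelihood of one outcome-aligned individual factors over cells. Suppose a cell contains $a$ doses in its left half and $a'$ in its right half. Its factor has the form
$$\mathbb E\big[(1+U_j)^a(1-U_j)^{a'}(C+C'\chi_j)\big],$$
where $C$ and $C'$ depend only on the data and $\sigma\xi$, and $C'=0$ if $a=0$. Since $a+a'\le L$, (S6) shows that this factor is free of $z$.

Lemma S1 therefore applies with $h_j=\kappa\,\mathbb E[g(U)]\,\phi_j$. Here $\operatorname{tr}(\Gamma^{-1})/J\asymp J^3\asymp n$. Letting $B\to\infty$ gives $\mathcal R_L\gtrsim J/n\ge n^{-2/3}$. ∎
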